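# To Simplify and Correct the Convergence Proof of Transformer-Based In-Context Learning for CSMA

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer transformer can predict CSMA contention windows from examples placed in its prompt. The main theorem of Hao, Li and Duan states that gradient descent trains it to loss $O(\epsilon^2)$ in $\Theta\big(K\log(K/\epsilon)/(\eta\delta_0^2L^2\Delta^2)\big)$ steps. We show that this statement is false as printed, and we give a short, self-contained proof of a corrected version. For orthonormal features, which the original proof also uses, one telescoping sum proves convergence for every bounded distribution of tasks. One directional derivative then bounds the loss after $t$ steps with $M$ examples by $O(1/(\eta t)+1/M)$. For long enough prompts, this gives the published iteration count whenever $\delta_0^2L^2\Delta^2=O(\epsilon^2\log(K/\epsilon))$, a condition that we prove necessary. The constant depends on the instance and can be exponential in $K$, which is also unavoidable. The throughput guarantee follows.

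## 1 Introduction

The throughput of a CSMA network depends on its contention windows, and the best windows depend on the number of competing nodes [2]. Since that number is rarely known, Hao, Li and Duan [1] infer the windows by in-context learning (ICL). Their throughput guarantee rests on a convergence theorem for gradient descent on a softmax attention layer.

In the ICL literature, such theorems are proved by following the attention weights through successive phases. [3] develops this method for orthonormal features and isotropic linear tasks. [4] adapts it to non-degenerate Lipschitz tasks, and [1] follows [4]. Each phase needs growth estimates for the correct attention logit and for all its competitors. The estimates in [1] also assume that errors from different examples do not cancel, although a window lying between two others is a mixture of them. We know of no shorter treatment of this setting. This raises a first question:

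- *Q1. For which parameters is the guarantee of [1] true?*

The policy gradient literature has shorter arguments for objectives that are linear in a softmax. [5] and [6] obtain a $1/t$ rate by bounding the gradient below by the loss, and [5] proves a matching lower bound. [7] shows how an unfavorable start can stall training. [8] uses the conserved sum of the logits together with lower bounds on them. Closest to our argument, [9, Appendix A] proves convergence of softmax gradient flow from the positivity of $e^{-z}$ in the optimal coordinate. These ideas are not ours. In particular, our Proposition 4.2 is a quantitative, discrete-time version of the argument in [9] for a different loss. We therefore ask:

- *Q2. Can such arguments replace the tracking of individual attention weights in ICL?*

Two difficulties remain. The prompt is random and may omit the feature with the largest logit. Also, cancellation can make the loss small while the correct feature receives little attention.

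Our results are the following.

- *Limits of the published guarantee:* Three examples show that the theorem cannot be proved as printed, and identify what must change.
- *A short proof of the corrected guarantee:* We prove convergence, and the published iteration count on the whole range of $\delta_0$ where it can hold. We need neither non-degeneracy of the tasks nor $L=O(1/\Delta)$. The only outside result beyond elementary calculus and probability is the Chernoff bound.
- *Throughput:* We deduce the throughput guarantee with a Lipschitz constant that does not depend on the number of nodes.

Section 2 gives the model, Section 3 examines the published statement, and Section 4 states our results. The convergence proof is in Appendices B–E. We do not treat the results of [1] on model-based benchmarks or erroneous prompts.

## 2 System Model and Problem Formulation

We use the model of [1]. There are $K\ge2$ collision features $x_1,\dots,x_K\in\mathbb R^d$ at pairwise distances $\Theta(\Delta)$, where $\Delta=\Theta(1)$. A task is a random mapping $f$ that gives the optimal window $W_j=f(x_j)$ for each feature.

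A prompt contains $M$ labeled examples and one query. Their features are drawn independently of each other and of $f$, with probabilities $p_j=\Theta(1/K)$. Put $p=\min_jp_j$ and $\bar p=\max_jp_j$, and let $n_j$ count the examples with feature $x_j$. For the query $x_k$, the transformer with parameter $Q\in\mathbb R^{d\times d}$ predicts

$$
\hat W_k=\sum_jA_jW_j,\qquad A_j=\frac{n_j\exp(x_j^\top Qx_k)}{\sum_in_i\exp(x_i^\top Qx_k)}.
$$

The loss $\mathcal L(Q)=\mathbb E(\hat W_k-W_k)^2$ averages over the task, the examples and the query. Training follows

$$
Q^0=0,\qquad Q^{t+1}=Q^t-\eta\nabla\mathcal L(Q^t),\qquad \mathcal L_t:=\mathcal L(Q^t).
$$

Throughput is given by Bianchi's model [2]. With $N\ge2$ nodes and windows $1\le W_1\le\dots\le W_K$, the transmission probability is $\tau=2/(1+w)$, where

$$
w=(1-c)\sum_{j<K}c^{j-1}W_j+c^{K-1}W_K,\qquad c=1-(1-\tau)^{N-1}.\tag{1}
$$

Let $T_P,T_\sigma,T_s,T_c$ be the durations of a payload, an idle slot, a success and a collision. The throughput is

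$$
U=\frac{N\tau(1-\tau)^{N-1}T_P}{(1-\tau)^NT_\sigma+N\tau(1-\tau)^{N-1}(T_s-T_c)+(1-(1-\tau)^N)T_c}.\tag{2}
$$

## 3 Benchmark: The Published Guarantee and Its Limits

The convergence theorem in [1, Section 5.1] takes each task to be $L$-Lipschitz and *non-degenerate*: every $x_k$ has a partner $x_j\neq x_k$ with $|W_j-W_k|=\Theta(L)\|x_j-x_k\|$. It assumes $M\ge\mathrm{poly}(K)$ and $L=O(1/\Delta)$, and it has a scale parameter $\delta_0=O(1)$. For every $\epsilon\in(0,1)$, it claims loss $O(\epsilon^2)$ within $\Theta(T^*)$ steps, where

$$
T^*=\frac{K\log(K/\epsilon)}{\eta\,\delta_0^2L^2\Delta^2}.
$$

All tasks in the following examples are integer-valued and non-degenerate, with $L\Delta=\Theta(1)$.

**Proposition 3.1.**

(a) *Let $d=1$, $x_j=j$ and $p_j=1/3$ for $j=1,2,3$. Let $f$ be $(1,2,4)$ or $(1,3,4)$ with equal probability. Then $\mathcal L(Q)\ge1/48$ for all $Q$ and $M$.*

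(b) *Take two equally likely orthonormal features and $f=(1,2)$. For all $M$, $\eta$ and $t$,*

$$
\mathcal L_t\ge\max\Big\{2^{-M},\ \frac1{4+(e^{4\eta}-1)t}\Big\}.
$$

(c) *Take $K\ge3$ orthonormal features, $f=(1,2,3,\dots,3)$, and probabilities proportional to $(1,4,1,\dots,1)$. For all sufficiently large $M$ and small $\eta$,*

$$
\mathcal L_t\ge\frac1{5(K+3)}\qquad\text{whenever }\eta t\le(3/2)^{K/2}.
$$

Appendix A contains the proof.

Part (a) shows that separation of the features is not enough. The proof in [1] in fact treats them as orthonormal when it computes the gradient in its Appendix C.

Part (b) refutes the printed theorem even for orthonormal features. The prompt length must grow as $\epsilon\to0$. Moreover, for $\eta\le1$, loss $O(\epsilon^2)$ within $O(T^*)$ steps forces

$$
\delta_0^2L^2\Delta^2\le\lambda\,\epsilon^2\log(K/\epsilon)\quad\text{for some constant }\lambda.\tag{3}
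$$

The gap is in the second stage of [1, Appendix D], which keeps the gradient at order $\delta_0^2$ while the attention error falls to order $\epsilon\delta_0$.

Part (c) shows that, even under (3), the constant in $O(\epsilon^2)$ can be exponential in $K$. To see this, take $\epsilon=\delta_0=(3/2)^{-K/8}$, so that $\eta T^*=O(K^2(3/2)^{K/4})$. This example has repeated windows. If windows are strictly increasing integers, then $L\Delta=O(1)$ already forces $K=O(1)$.

## 4 Performance Analysis of Transformer-Based ICL

### 4.1 Convergence Analysis of Gradient Descent

We work under the following assumption.

**Assumption 1.** *The features are orthonormal, so we take $\Delta=\sqrt2$. Every task satisfies $|W_i-W_j|\le R:=L\Delta$ for all $i,j$. The step size satisfies $0<\eta\le1/(4\bar pR^2)$.*

This permits steps of order $K/(L\Delta)^2$. No cap is stated in [1], but one is implicit, since $T^*<1$ for large $\eta$.

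Fix a query $x_k$, and write

$$
z_j=x_j^\top Qx_k,\qquad g_j=W_j-W_k,\qquad r=\sum_jA_jg_j,\qquad \ell(z)=\mathbb E\,r^2.
$$

Then $g_k=0$, $|r|\le R$ and $|g_j-r|\le R$. The loss $\mathcal L$ is the $p_k$-weighted average of these $K$ conditional losses. The matrices $x_jx_k^\top$ are orthonormal, so training acts on each query separately:

$$
z^0=0,\qquad z^{t+1}=z^t-h\nabla\ell(z^t),\qquad h=\eta p_k.\tag{4}
$$

Put $\ell_t=\ell(z^t)$. Replacing the counts by their means gives the deterministic attention vector

$$
a_j=\frac{p_je^{z_j}}Z,\qquad Z=\sum_ip_ie^{z_i}.
$$

The first lemma collects routine facts. Its gradient formula also appears in [1].

**Lemma 4.1.**

(i) *We have $\partial_j\ell=2\mathbb E[A_jr(g_j-r)]$. In particular, $\partial_k\ell=-2\mathbb E[A_kr^2]$, and $\sum_jz_j^t=0$ for all $t$.*

(ii) *We have $|h\,\partial_j\ell|\le1/2$ and $\ell_{t+1}\le\ell_t$. If $\|\nabla\ell(z^t)\|\ge\theta\ell_t$ with $\theta>0$, and $\ell_{t+1}>0$, then $1/\ell_{t+1}\ge1/\ell_t+h\theta^2/2$.*

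(iii) *For every $z$, $\mathbb E\|A-a\|_1^2\le4/(pM)$.*

*Proof.* Given in Appendix B. ∎

For $0<\epsilon\le R$, define

$$
B=\frac{161\,\bar pR}{p\,\epsilon},\qquad
M(\epsilon)=\frac8p\log\frac{2KB^{K+1}}p,\qquad
T(\epsilon)=\Big\lfloor\frac{8B^{K-1}}{\eta p^2\epsilon^2}\Big\rfloor .
$$

Note that $M(\epsilon)=O(K^2\log(2R/\epsilon))$.

**Proposition 4.2.** *If $M\ge M(\epsilon)$, then $\ell_t\le\epsilon^2$ for all $t\ge T(\epsilon)$.*

*Proof.* Given in Appendix C. ∎

The reason is that, while the loss exceeds $\epsilon^2$, any increase of $e^{-z_j}$ is at most a fixed multiple of the decrease of $e^{-z_k}$. The latter starts at $1$ and stays positive, so all logits are bounded below. Since they sum to zero, they are also bounded above. Each step therefore lowers $e^{-z_k}$ by a fixed amount, and this cannot continue forever.

To get the right rate, we must allow for cancellation. For a probability vector $b$, put

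$$
\phi(b)=\Big(\mathbb E\big(\textstyle\sum_jb_jg_j\big)^2\Big)^{1/2}.
$$

Call a probability vector $a$ *covered* if some probability vector $b$ has $\phi(b)=0$ and $b_j\le2a_j$ for all $j$. Each zero of $\phi$ covers a neighborhood of itself in the simplex. By compactness, there is $\mu\in(0,R]$ such that

$$
\phi(a)\le2\mu\quad\Longrightarrow\quad a\text{ is covered}.\tag{5}
$$

We fix one $\mu$ that works for all $K$ queries. It depends only on $R$ and the task distribution.

**Lemma 4.3.** *If $64R^2/(pM)\le\ell(z)\le\mu^2$, then $\|\nabla\ell(z)\|\ge\ell(z)/(2\sqrt K)$.*

*Proof.* Given in Appendix D. ∎

These two results give the corrected theorem.

**Theorem 4.4.** *Under Assumption 1, the following hold for every task distribution.*

(a) *If $0<\epsilon\le R$, $M\ge M(\epsilon)$ and $t\ge T(\epsilon)$, then $\mathcal L_t\le\epsilon^2$.*

(b) *If $M\ge M(\mu)$ and $t\ge2T(\mu)$, then*

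$$
\mathcal L_t\le\frac{16K^2}{\eta t}+\frac{64R^2}{pM}.
$$

(c) *Let $\epsilon\in(0,1)$ and $\delta_0$ satisfy (3), and let $M\ge KL^2\Delta^2/\epsilon^2$. Then*

$$
\mathcal L_t\le C\epsilon^2\qquad\text{for all }t\ge T^*=\frac{K\log(K/\epsilon)}{\eta\,\delta_0^2L^2\Delta^2}.
$$

*The constant $C$ depends only on $\lambda$, $K$, $(p_j)$, $R$ and $\mu$. It does not depend on $\epsilon$, $\delta_0$, $\eta$ or $M$.*

*Proof.* Given in Appendix E. ∎

Part (a) is the convergence assertion of [1], and part (c) is its iteration count. By Proposition 3.1(b), neither the $1/t$ rate nor condition (3) can be improved. The condition on $M$ in (c) has a counterpart in [1, Appendix C], which assumes $M\ge20K/\delta^2$ for a count tolerance $\delta$ that it then identifies with $\delta_0$. That assumption implies ours whenever $\delta_0L\Delta\le\epsilon$.

The proof in [1, Appendices B and D] also takes for granted that

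$$
\phi(b)\ge\nu(1-b_k)\quad\text{for every query }k\text{ and probability vector }b,\tag{6}
$$

with $\nu=\Theta(L\Delta)$. This does not follow from non-degeneracy, and Theorem 4.4 does not use it. If it is granted, Lemma 4.3 can be skipped and shorter prompts suffice.

**Corollary 4.5.** *Suppose (6) holds, $0<\epsilon\le\nu/3$ and $M\ge M(\epsilon)$. Then $\mathcal L_t\le\epsilon^2$ for all*

$$
t\ge T(\nu/3)+\frac{2048}{\eta p\,\epsilon^2}.
$$

*Proof.* Given in Appendix E. ∎

Under (3), the second term is $O(T^*)$, including its linear dependence on $K$. If $\nu=\Theta(L\Delta)$ and $K=O(1)$, the first term is also $O(T^*)$. In that setting, the published count holds uniformly over task distributions with only $M=O(\log(2R/\epsilon))$ examples.

### 4.2 Guarantee of Throughput Performance

Let $\hat U$ be the throughput when the queried window $W_k$ is replaced by its prediction $\hat W_k$, using any solution of (1). As in [1], put $\Delta U=\mathbb E[U-\hat U]$.

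**Theorem 4.6.** *For every $Q$, we have $\Delta U\le(T_P/T_c)\sqrt{\mathcal L(Q)}$. Hence $\Delta U=O(T_P\epsilon/T_c)$ under Theorem 4.4(a), Theorem 4.4(c) or Corollary 4.5.*

*Proof.* Given in Appendix F. ∎

A collision lasts at least one idle slot, so $T_c\ge T_\sigma$. Under these hypotheses we thus recover the bound $O(T_P\bar N\epsilon/T_\sigma)$ of [1], where $\bar N$ is the largest number of nodes.

## 5 Conclusion

The convergence theorem of [1] is false as printed. With orthonormal features, a bounded step size and long enough prompts, its iteration count holds under the necessary condition (3), with an instance-dependent constant. The proof consists of a telescoping sum and a directional derivative, and it applies to every bounded task distribution. We have not determined the best dependence on the task distribution, or the shortest sufficient prompt when errors can cancel.

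## Appendix A: Proof of Proposition 3.1

We use the notation of Section 4.1. No other proof depends on this appendix.

**(a)** For the query $x_2$, the two tasks give the errors $-A_1+2A_3$ and $-2A_1+A_3$. These differ by $1-A_2$, so their mean square is at least $(1-A_2)^2/4$.

The logits are linear in $j$, so $z_i\ge z_2$ for some $i\in\{1,3\}$. Hence $A_2\le n_2/(n_2+n_i)$, reading $0/0$ as $0$, and symmetry gives $\mathbb EA_2\le1/2$. By Jensen's inequality, $\mathcal L\ge\frac13\cdot\frac1{16}$.

**(b)** By symmetry, $\mathcal L_t=\ell_t$ for the query $x_1$, where $r=A_2$. With probability $2^{-M}$ we have $n_1=0$ and $r=1$. This gives the first bound.

The loss depends only on $y=z_1-z_2$, and $\ell'(y)=-2\mathbb E[A_1A_2^2]\in[-2\ell,0]$. By (4), one step increases $y$ by $-\eta\ell'\le2\eta\ell_t$, so it lowers $\log\ell$ by at most $4\eta\ell_t$. Since $\ell_t\le1$, convexity of the exponential gives

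$$
\frac1{\ell_{t+1}}\le\frac{e^{4\eta\ell_t}}{\ell_t}\le\frac1{\ell_t}+e^{4\eta}-1.
$$

The second bound follows from $\ell_0=\mathbb E(n_2/M)^2\ge1/4$.

**(c)** Take the query $x_1$, so that $g=(0,1,2,\dots,2)$ and $p_1=p=1/(K+3)$. Let $\bar r=\sum_ja_jg_j$, and first consider the flow $dz/ds=-\nabla(\bar r^2)$ from $z=0$. It preserves $\sum_jz_j=0$ and $z_3=\dots=z_K$. The quantities $u_j=e^{-z_j}/p_j$ satisfy $\dot u_j=2\bar r(g_j-\bar r)/Z$. Therefore

$$
u_1-2u_2+u_3=\frac3{2p}\quad\text{at all times}.
$$

If $\bar r\le1/2$, then $a_1\ge1/2\ge a_2$. This gives $u_1\le u_2$, and so $y:=e^{-z_3}=pu_3>3/2$.

On the other hand, $z_1+z_2=(K-2)\log y$, so

$$
Z\ge p(e^{z_1}+4e^{z_2})\ge4p\,y^{K/2-1}.
$$

Since $\dot y=2p\bar r(2-\bar r)/Z\le2p/Z$, we get $y^{K/2}\le1+Ks/4$. For $s\le p(3/2)^{K/2}$, the right side is less than $(3/2)^{K/2}$. Hence $\bar r^2>1/4$ throughout this interval.

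By Lemma 4.1(i) and (iii), $\ell\to\bar r^2$ and $\nabla\ell\to\nabla(\bar r^2)$ uniformly as $M\to\infty$. Thus (4) is Euler's method for a bounded Lipschitz vector field, with time $s=\eta pt$ and a uniformly vanishing perturbation. By Grönwall's inequality, it converges to the flow uniformly on the interval as $\eta\to0$ and $M\to\infty$. So eventually $\ell_t\ge1/5$ there, and $\mathcal L_t\ge p/5$. ∎

## Appendix B: Proof of Lemma 4.1

Let $v$ be a unit vector and put $\bar v=\sum_jA_jv_j$. Differentiation in the direction $v$ gives $A_j'=A_j(v_j-\bar v)$, and then

$$
r'=\sum_jA_jv_j(g_j-r),\qquad r''=\sum_jA_j(v_j-\bar v)^2(g_j-r).
$$

**(i)** The first identity gives $\partial_j\ell$. The other claims follow from $g_k=0$ and $\sum_jA_j(g_j-r)=0$.

**(ii)** We have $|\partial_j\ell|\le2R^2$ and $h\le1/(4R^2)$, which gives the first claim. Since $\sum_jA_j(v_j-\bar v)^2\le1$, both $|r'|$ and $|r''|$ are at most $R$. Hence $|(r^2)''|\le4R^2$, and Taylor's theorem gives

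$$
\ell_{t+1}\le\ell_t-\tfrac h2\|\nabla\ell(z^t)\|^2.
$$

The last claim follows from $1/\ell_{t+1}-1/\ell_t\ge(\ell_t-\ell_{t+1})/\ell_t^2$.

**(iii)** Put $\rho_j=n_j/(Mp_j)$ and $\rho=\sum_ja_j\rho_j$. Then $\rho A_j=a_j\rho_j$, so

$$
A_j-a_j=(1-\rho)A_j+a_j(\rho_j-1),\qquad \|A-a\|_1\le2\sum_ja_j|\rho_j-1|.
$$

Now apply Jensen's inequality and $\mathbb E(\rho_j-1)^2\le1/(pM)$. ∎

## Appendix C: Proof of Proposition 4.2

The Chernoff bound states that a binomial variable with mean $m$ lies outside $[m/2,2m]$ with probability at most $2e^{-m/8}$. Apply it to each $n_j$. Outside an event of probability $\beta$, we obtain

$$
\frac{a_j}4\le A_j\le4a_j\ \text{ for all }j,\qquad\text{where }\ \beta\le2Ke^{-pM/8}\le pB^{-K-1}.\tag{7}
$$

In particular, $R^2\beta\le\epsilon^2/2$. Whenever $\ell>\epsilon^2$, Lemma 4.1(i) therefore gives

$$
-\partial_k\ell\ge\tfrac12a_k(\ell-R^2\beta)\ge\tfrac14a_k\ell.\tag{8}
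$$

Suppose $\ell_T>\epsilon^2$, so that $\ell_t>\epsilon^2$ for all $t\le T$. We prove by induction on $t\le T$ that

$$
e^{-z_j^t}\le B\quad\text{for all }j.\tag{9}
$$

This holds at $t=0$. At any time when it holds, $\sum_jz_j=0$ gives $e^{z_j}\le B^{K-1}$ for all $j$. Hence $Z\le B^{K-1}$ and $a_j\ge pB^{-K}$. By (7), $R\beta\le a_j\epsilon$, and so

$$
|\partial_j\ell|\le2R\,\mathbb E[A_j|r|]\le2R\big(4a_j\sqrt\ell+R\beta\big)\le\frac{10R}\epsilon\,a_j\ell.\tag{10}
$$

Put $u_j=e^{-z_j}/p_j=1/(Za_j)$ and $\gamma_t=h\ell_t/Z(z^t)$. One step multiplies $u_j$ by $e^{h\partial_j\ell}$. Since $|x|/2\le|e^x-1|\le2|x|$ for $|x|\le1/2$, (8) and (10) yield

$$
u_k^t-u_k^{t+1}\ge\frac{\gamma_t}8,\qquad u_j^{t+1}-u_j^t\le\frac{20R}\epsilon\,\gamma_t.
$$

Assume (9) at times $0,\dots,t$. Summing the first inequality and using $u_k^{t+1}>0$ gives

$$
\gamma_0+\dots+\gamma_t\le8u_k^0\le8/p.\tag{11}
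$$

Summing the second then gives

$$
e^{-z_j^{t+1}}=p_ju_j^{t+1}\le1+\frac{160\,\bar pR}{p\,\epsilon}\le B.
$$

This completes the induction.

Finally, $\gamma_t\ge\eta p\,\epsilon^2B^{1-K}$ for every $t\le T$. By (11), $T+1\le8B^{K-1}/(\eta p^2\epsilon^2)$, so $T<T(\epsilon)$. ∎

## Appendix D: Proof of Lemma 4.3

Let $Y=R\|A-a\|_1$. Lemma 4.1(iii) and the lower bound on $\ell$ give $\mathbb EY^2\le\ell/16$. Since $|r-\sum_ja_jg_j|\le Y$, we have $\phi(a)\le\frac54\sqrt\ell\le2\mu$.

By (5), there is a probability vector $b\le2a$ with $\sum_jb_jg_j=0$ almost surely. Put $v_j=b_j/a_j\in[0,2]$. Then $\sum_jv_ja_j(g_j-r)=-r$. Lemma 4.1(i) and the Cauchy–Schwarz inequality give

$$
\langle v,\nabla\ell\rangle=-2\ell+2\,\mathbb E\Big[r\sum_jv_j(A_j-a_j)(g_j-r)\Big]\le-2\ell+4\,\mathbb E[|r|Y]\le-\ell.
$$

The lemma follows because $\|v\|\le2\sqrt K$. ∎

## Appendix E: Proofs of Theorem 4.4 and Corollary 4.5

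**Theorem 4.4(a).** Average Proposition 4.2 over the queries.

**Theorem 4.4(b).** Fix a query and suppose $\ell_t>64R^2/(pM)$. By Proposition 4.2 and monotonicity, Lemma 4.3 applies at every step from $T(\mu)$ to $t$. By Lemma 4.1(ii), each such step raises $1/\ell$ by at least $h/(8K)$. There are at least $t/2$ of them, so $\ell_t\le16K/(ht)$. In every case, therefore,

$$
\ell_t\le\frac{16K}{\eta p_kt}+\frac{64R^2}{pM}.
$$

Multiply by $p_k$ and sum over $k$.

**Theorem 4.4(c).** The hypotheses give $\eta t\ge K/(\lambda\epsilon^2)$ and $M\ge KR^2/\epsilon^2$. Both $M(\mu)$ and $\eta T(\mu)$ are bounded in terms of $K$, $(p_j)$, $R$ and $\mu$. Hence there is $\epsilon_0>0$, depending only on these and $\lambda$, such that part (b) applies whenever $\epsilon\le\epsilon_0$. It gives

$$
\mathcal L_t\le\Big(16\lambda K+\frac{64}{pK}\Big)\epsilon^2.
$$

For $\epsilon>\epsilon_0$, use $\mathcal L_t\le R^2\le(R/\epsilon_0)^2\epsilon^2$. ∎

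**Corollary 4.5.** Condition (6) implies $\nu\le R$, and we have $M\ge M(\epsilon)\ge M(\nu/3)$. By Proposition 4.2, $\ell_t\le\nu^2/9$ from time $T(\nu/3)$ onward.

At those times $a_k>1/8$. Otherwise (6), (7) and the independence of the task from the counts would give

$$
\ell=\mathbb E\,\phi(A)^2\ge(1-\beta)\frac{\nu^2}4>\frac{\nu^2}9.
$$

So (8) gives $\|\nabla\ell\|\ge\ell/32$ as long as $\ell>\epsilon^2$. By Lemma 4.1(ii), each such step raises $1/\ell$ by at least $\eta p/2048$. Thus $\ell_t\le\epsilon^2$ by the stated time, for every query. ∎

## Appendix F: Proof of Theorem 4.6

The right side of the first equation in (1) equals

$$
F(w)=W_1+\sum_{j\ge2}c^{j-1}(W_j-W_{j-1}).
$$

It is nonincreasing in $w\ge1$, because $c$ is. The prediction $\hat W_k$ is a convex combination of windows, so it is at least $1$. Let $\hat w\ge1$ solve (1) with $\hat W_k$ in place of $W_k$. Since $w=F(w)$ and the coefficient of $W_k$ in (1) lies in $[0,1]$,

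$$
|\hat w-w|\le|\hat w-F(\hat w)|\le|\hat W_k-W_k|.\tag{12}
$$

For $w>1$, put $\xi=\tau/(1-\tau)=2/(w-1)$. Then (2) becomes $U=T_P/\Psi$, where

$$
\Psi=\frac{T_\sigma}{N\xi}+T_s+T_cH(\xi),\qquad H(\xi)=\frac1N\sum_{i=2}^N\binom Ni\xi^{i-1}.
$$

Differentiating gives

$$
\frac{d\Psi}{dw}=\frac{T_\sigma}{2N}-\frac{T_c}2\,\xi^2H'(\xi).
$$

We have $H\ge(N-1)\xi/2$ and $\xi H'\le(N-1)H$. Consequently,

$$
\frac{T_\sigma}{2N}\le\frac{T_\sigma}{N\xi}H\le\frac{\Psi^2}{T_c},\qquad
0\le\frac{T_c}2\,\xi^2H'\le T_cH^2\le\frac{\Psi^2}{T_c}.
$$

So $|dU/dw|=T_P|d\Psi/dw|/\Psi^2\le T_P/T_c$, and this Lipschitz bound extends to $w=1$ by continuity. Combining it with (12) and the Cauchy–Schwarz inequality,

$$
\Delta U\le\frac{T_P}{T_c}\,\mathbb E|\hat W_k-W_k|\le\frac{T_P}{T_c}\sqrt{\mathcal L(Q)}.\qquad\blacksquare
$$
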